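# The rate at which dual bounds beat underestimation bounds for smooth regular problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a nonconvex function over a polytope in $\mathbb R^n$, $n\ge2$, subject to convex constraints. We ask into how many simplices the polytope must be divided before a bounding technique certifies the optimal value up to $\varepsilon$. The data are assumed to be of class $C^3$, with linearly independent active constraint gradients at every global minimizer. As $\varepsilon\to0$, the worst possible order is $\varepsilon^{-(n-1)/2}$ for convex envelope bounds and $\varepsilon^{-\min\{(n-1)/3,\,n/4\}}$ for Lagrangean dual bounds. Both orders are attained by one strongly concave quartic on the unit ball. For every problem of this class with a strongly concave objective, dual bounds reach accuracy $O(\varepsilon^{3/2})$ with a constant multiple of the number of simplices that envelope bounds need for accuracy $\varepsilon$. The exponent $3/2$ is best possible. We also show that tangent cuts make the dual bound third order convergent at global minimizers.

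**Key words:** Nonconvex duality, Dual bounds, Convex envelopes, Branch-and-bound, Convergence order

## 1. Introduction

We study the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad h_i(x)\le0,\ \ i=1,\dots,m,\qquad x\in X,$$

where $X\subset\mathbb R^n$, $n\ge2$, is a polytope with nonempty interior, the functions $f,h_i:\mathbb R^n\to\mathbb R$ are of class $C^2$, and the $h_i$ are convex. The feasible set $F$ is assumed nonempty, and we put $p:=\min(P)$.

On a polytope $S\subset X$, two lower bounds for the minimum of $f$ over $S\cap F$ are available. Let $\varphi_S$ be the convex envelope of $f$ on $S$, that is, its largest convex minorant, and let $L(x,\lambda):=f(x)+\sum_{i=1}^m\lambda_ih_i(x)$. The *envelope bound* and the *dual bound* are

$$E(S):=\min_{x\in S\cap F}\varphi_S(x),\qquad D(S):=\sup_{\lambda\in\mathbb R^m_+}\min_{x\in S}L(x,\lambda).$$

Neither decreases when $S$ shrinks. The minimax theorem, applied to $\varphi_S+\sum\lambda_ih_i$, and weak duality give

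$$\min_Sf\le E(S)\le D(S)\le\min_{S\cap F}f.\tag{1}$$

The last three quantities are $+\infty$ if $S\cap F=\emptyset$.

For linear constraints the two bounds are equal (Falk, 1969). Dür (2002) proved that $D(X)>E(X)$ for strictly concave $f$ and strictly convex $h_i$, under Slater's condition and two nondegeneracy assumptions, and she asked how large the improvement is. Such bounds are mostly used in branch-and-bound methods. We therefore measure the improvement not on a single set, but by the amount of subdivision that it makes unnecessary.

DEFINITION 1. *For $\varepsilon>0$, let $N_E(\varepsilon)$ be the least number of $n$-simplices $S$ with disjoint interiors and union $X$ such that each satisfies $E(S)\ge p-\varepsilon$. Define $N_D(\varepsilon)$ in the same way with $D$ in place of $E$.*

Thus $N_E$ and $N_D$ are the sizes of the smallest simplicial certificates of $\varepsilon$-optimality. By (1), $N_D\le N_E$. The question is whether the worst case orders of growth differ. The following problems will be the extremal ones.

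EXAMPLE 2. Let $1\le d\le n-1$, write $x=(x',x'')\in\mathbb R^{d+1}\times\mathbb R^{n-d-1}$, and take $X=[-2,2]^n$, $m=1$,

$$h(x)=\|x\|^2-1,\qquad f(x)=-h(x)\,\big(\|x\|^2+x_1+2\big)+\tfrac12\|x''\|^2 .$$

The second derivative of $h(x)(\|x\|^2+x_1+2)$ along a unit vector $e$ is

$$\big(4\|x\|^2+2x_1\big)+\big(8\langle x,e\rangle^2+4e_1\langle x,e\rangle\big)+2\ \ge\ -\tfrac14-\tfrac12+2=\tfrac54 ,$$

so $f$ is strongly concave. On $F$ we have

$$f(x)\ge\tfrac74\big(1-\|x\|^2\big)+\tfrac12\|x''\|^2.\tag{2}$$

Hence $p=0$, and the minimizers form the $d$-dimensional sphere $\Sigma=\{x:\|x'\|=1,\ x''=0\}$.

We shall see that for $d=n-1$ this problem has $N_E(\varepsilon)$ of order $\varepsilon^{-(n-1)/2}$ and $N_D(\varepsilon)$ of order $\varepsilon^{-\min\{(n-1)/3,\,n/4\}}$. No $C^3$ problem satisfying the regularity condition (A) of Section 2 is worse in either respect.

That partitioning drives the duality gap to zero is known from Ben-Tal et al. (1994), Dür and Horst (1997) and Dür (2001). The closest work on rates is that of Kannan and Barton (2018). For subdivision into boxes, they obtain second order convergence of convex relaxations at KKT points and show that dual bounds have at least the same order. The effect of the order on the number of boxes is the subject of the cluster problem, see Du and Kearfott (1994) and Kannan and Barton (2017). Third order bounds built from second derivatives exist for box constrained problems, see Dym (2020) and Kumar and Bajaj (2026). Nowak (2000) uses redundant constraints and dual bounds to cut off nondegenerate local minimizers of all-quadratic programs. We know of no earlier result that separates the two techniques by their worst case exponents.

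Some of our tools are classical. Tangent cuts go back to Kelley (1960), and the exponent $(n-1)/2$ is familiar from the approximation of convex bodies by polytopes (Dudley, 1974). Counting cells by covering nearly optimal sets is standard in Lipschitz optimization, see Bachoc et al. (2021).

Section 2 contains local estimates for the dual bound, and Section 3 uses them to compare $N_D$ with $N_E$.

## 2. Some estimates for the dual bound

Describe $X$ by affine inequalities $h_i(x)\le0$, $i=m+1,\dots,m'$, one for each facet, and let $I(z):=\{i\le m':h_i(z)=0\}$. From now on we assume:

**(A)** At every global minimizer $z$ of $(P)$, the gradients $\nabla h_i(z)$, $i\in I(z)$, are linearly independent.

Condition (A) implies Slater's condition: move slightly from $z$ in a direction along which all active constraints decrease. It holds in Example 2. No concavity of $f$ or isolation of the minimizers is required.

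The letters $C$ and $c$ denote positive constants which may change from line to line. They depend on the problem, but not on $\varepsilon$, $\delta$ or the subset considered. For a nonempty polytope $S\subset X$, put

$$v(S):=\max_{x\in S}\max\{0,h_1(x),\dots,h_m(x)\},\qquad J(S):=\{i\le m:\max_Sh_i>0\}.$$

Call $S$ *critical* if $D(S)<p$. By (1), a critical polytope contains a feasible point and also a point with $f<p$, which must be infeasible. So $J(S)\neq\emptyset$. Each $h_i$ with $i\in J(S)$ then vanishes somewhere on $S$, whence

$$|h_i|\le C\operatorname{diam}S\quad\text{on }S,\qquad i\in J(S).\tag{3}$$

We use the active constraints as local coordinates. Let $z$ be a global minimizer. By (A) and the inverse function theorem, there are a linear map $B$ and an open neighbourhood $U$ of $z$ such that

$$\Phi(x)=(t,y):=\big((h_i(x))_{i\in I(z)},\,B(x-z)\big)$$

maps $U$ onto an open cube centred at $0$. We may assume that $\Phi$ is a diffeomorphism on a neighbourhood of $\overline U$, and that $h_i<0$ on $U$ for $i\notin I(z)$. We call $U$ a *chart* and define

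$$G:=f\circ\Phi^{-1},\qquad\gamma_i:=-\partial G/\partial t_i,\qquad\Lambda_i:=\gamma_i\circ\Phi\qquad(i\in I(z)).$$

Then $G(t,y)\ge p$ whenever $t\le0$. The function $\Lambda_i$ extends the $i$-th KKT multiplier to all of $U$. The functions $\gamma_i$ and $\Lambda_i$ have bounded first derivatives, and bounded second derivatives if the data are $C^3$.

Fix finitely many charts covering the set of global minimizers. There is $\delta_0\in(0,1]$ such that every critical polytope of diameter at most $\delta_0$ lies in one of them. Otherwise a sequence of critical polytopes, none contained in a chart, would converge to a feasible point with $f\le p$. Such a point is a global minimizer and lies in an open chart, a contradiction.

LEMMA 3. *Let $S$ be a critical polytope contained in a chart. Suppose that, for each $i\in J(S)$, we have $|h_i|\le b$ on $S$ and $\max_S\Lambda_i-\min_S\Lambda_i\le b$. Then*

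$$D(S)\ge p-C\,b\,v(S).$$

*Proof.* Write $J=J(S)$ and note that $J\subset I(z)$. Fix $x^0\in S$. Let $(t,y)\in\Phi(S)$, and let $\xi$ arise from $t$ by moving coordinates with index in $J$ towards zero. Then $(\xi,y)$ lies in the cube, and

$$|\gamma_i(\xi,y)-\Lambda_i(x^0)|\le\eta:=Cb\qquad(i\in J).$$

We choose multipliers slightly below their estimates. Put $\lambda_i:=\max\{\Lambda_i(x^0)-\eta,0\}$ for $i\in J$, and $\lambda_i:=0$ otherwise. For $i\in J$ and all $(\xi,y)$ as above,

$$\gamma_i(\xi,y)-\lambda_i\le2\eta,\qquad\text{and}\qquad\gamma_i(\xi,y)-\lambda_i\ge0\ \text{ if }\lambda_i>0.\tag{4}$$

Now take $x\in S$ with $\Phi(x)=(t,y)$. Let $J'$ consist of those $i\in J$ for which $\lambda_i>0$ or $t_i>0$. Let $t'$ be obtained from $t$ by setting the coordinates in $J'$ to zero. Then $t'\le0$, so $G(t',y)\ge p$. The mean value theorem yields $\xi$ between $t$ and $t'$ with

$$L(x,\lambda)=G(t',y)-\sum_{i\in J'}\big(\gamma_i(\xi,y)-\lambda_i\big)t_i .$$

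By (4), a term of the sum with $t_i>0$ is at most $2\eta\,v(S)$. A term with $t_i\le0$ has $\lambda_i>0$ and is nonpositive. Hence $L(x,\lambda)\ge p-2m\eta\,v(S)$ on $S$. □

THEOREM 4. *Under (A), every nonempty polytope $S\subset X$ satisfies*

$$D(S)\ge p-C\,\operatorname{diam}(S)\,v(S).$$

*Proof.* We may assume that $S$ is critical. If $\operatorname{diam}S\le\delta_0$, then by (3) we can apply Lemma 3 with $b=C\operatorname{diam}S$.

Otherwise take $\hat x\in X$ and $a>0$ with $h_i(\hat x)\le-a$ for $i\le m$, and put $\theta:=v(S)/(v(S)+a)$. For each $x\in S$, the point $(1-\theta)x+\theta\hat x$ is feasible and lies within $Cv(S)$ of $x$. Thus $D(S)\ge\min_Sf\ge p-Cv(S)$, and the claim follows from $\operatorname{diam}S>\delta_0$. □

Theorem 4 has a direct algorithmic use. Let $Q\subset X$ be a box, and let $\ell_i$ be the linearization of $h_i$ at its centre. The polytope

$$Q':=\{x\in Q:\ell_i(x)\le0,\ i=1,\dots,m\}$$

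contains $Q\cap F$, and the $h_i$ are at most $C(\operatorname{diam}Q)^2$ on it. So $D(Q')$, read as $+\infty$ if $Q'$ is empty, is a valid bound for $Q$, and

$$D(Q')\ge p-C(\operatorname{diam}Q)^3.\tag{5}$$

For boxes containing a global minimizer, this is third order convergence. The cuts are redundant for the primal problem. Their role is to restrict the set over which the Lagrangean is minimized.

A fourth order estimate requires thinner sets. Below, to *cut* a polytope along hyperplanes means to replace it by the resulting closed $n$-dimensional pieces. An equation given by a constant function produces no cut.

LEMMA 5. *Let $R\subset X$ be a critical $n$-dimensional polytope with $\operatorname{diam}R\le\delta\le\delta_0$.*

*(a) $R$ can be cut into at most $2^m$ pieces $S$ with $D(S)\ge p-C\delta^3$.*

*(b) If the data are $C^3$, then $R$ can be cut into at most $C\delta^{-|J(R)|}$ pieces $S$ with $D(S)\ge p-C\delta^4$.*

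*In both cases, each piece has at most $4m$ more facets than $R$.*

*Proof.* Let $\ell_i$ be the linearization of $h_i$ at a fixed point of $R$. There is a constant $M>0$ with $0\le h_i-\ell_i\le M\delta^2$ on $R$.

(a) Cut along $\ell_i=M\delta^2$, $i=1,\dots,m$. A piece on which $\ell_i\ge M\delta^2$ for some $i$ has no feasible point, so its dual bound is $+\infty$. Any other piece has $v(S)\le2M\delta^2$, and Theorem 4 applies.

(b) Choose a chart containing $R$. For $i\in J(R)$, let $\tilde\Lambda_i$ be the linearization of $\Lambda_i$ at the same point. On $R$ we have $|\Lambda_i-\tilde\Lambda_i|\le C\delta^2$, and $\tilde\Lambda_i$ varies by at most $C\delta$. Cut along

$$\ell_i=\pm M\delta^2\quad\text{and}\quad\tilde\Lambda_i=j\delta^2\qquad(i\in J(R),\ j\in\mathbb Z).$$

This gives at most $C\delta^{-|J(R)|}$ pieces, each described by at most four new inequalities per index.

Let $S$ be a critical piece and $i\in J(S)\subset J(R)$. We cannot have $\ell_i\ge M\delta^2$ on $S$, because $S$ meets $F$. We cannot have $\ell_i\le-M\delta^2$ on $S$, because $i\in J(S)$. Hence $|\ell_i|\le M\delta^2$ and $|h_i|\le2M\delta^2$ on $S$. Moreover, $\Lambda_i$ varies by at most $C\delta^2$ on $S$. Lemma 3, with $b=C\delta^2$ and $v(S)\le2M\delta^2$, gives the claim. □

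## 3. How many simplices do dual bounds save?

A polytope with at most $q$ facets can be triangulated into a number of simplices bounded in terms of $n$ and $q$, and the bounds do not decrease in this process. To estimate $N_E$ or $N_D$ from above, it is therefore enough to construct partitions into polytopes with a bounded number of facets.

We begin with a comparison that holds for each individual problem. Its proof converts any envelope certificate into a more accurate dual certificate.

THEOREM 6. *Assume (A), and let $f+\frac\sigma2\|\cdot\|^2$ be concave on $X$ for some $\sigma>0$. Then, for all sufficiently small $\varepsilon$,*

$$N_D(C\varepsilon^{3/2})\le K\,N_E(\varepsilon),\tag{6}$$

*where $K$ depends only on $n$ and $m$. If, in addition, the data are $C^3$ and at most $k$ of the constraints $h_1,\dots,h_m$ are active at any global minimizer, then*

$$N_D(C\varepsilon^2)\le C\varepsilon^{-k/2}N_E(\varepsilon).\tag{7}$$

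*Proof.* Let $S$ be a simplex with vertices $w^0,\dots,w^n$ and $E(S)\ge p-\varepsilon$. For a convex combination $x=\sum\alpha_jw^j$, we have

$$\varphi_S(x)\le\sum_j\alpha_jf(w^j)\le f(x)-\frac\sigma2\sum_j\alpha_j\|w^j-x\|^2\le f(x)-\frac\sigma2\min_j\|w^j-x\|^2.\tag{8}$$

Put $r:=\sqrt{2\varepsilon/\sigma}$, and cut $S$ along the $2n(n+1)$ hyperplanes $x_l=w^j_l\pm r$. Each piece $R$ either has distance at least $r$ from all vertices of $S$, or lies in one of the cubes $w^j+[-r,r]^n$.

In the first case, (8) shows that $\varphi_S+\varepsilon$ is a convex minorant of $f$ on $R$. Therefore $D(R)\ge E(R)\ge E(S)+\varepsilon\ge p$.

In the second case, $\operatorname{diam}R\le\delta:=2r\sqrt n$, and $\delta\le\delta_0$ for small $\varepsilon$. If $R$ is critical, we apply Lemma 5(a). This divides $S$ into polytopes with dual bounds at least $p-C\varepsilon^{3/2}$, whose number and numbers of facets are bounded in terms of $n$ and $m$. Doing so for every simplex of a smallest envelope certificate proves (6).

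For (7), use Lemma 5(b) instead. A critical $R$ lies in a chart, so $|J(R)|\le k$. □

The next theorem needs no concavity.

THEOREM 7. *Under (A), for all sufficiently small $\varepsilon$,*

$$N_E(\varepsilon)\le C\varepsilon^{-(n-1)/2}\qquad\text{and}\qquad N_D(\varepsilon)\le C\varepsilon^{-(n-1)/3}.$$

*If the data are $C^3$, then also*

$$N_D(\varepsilon)\le C\varepsilon^{-n/4}.$$

*Proof.* By a *cell* we mean an $n$-dimensional intersection of $X$ with a cube. Let $R$ be the cell of a cube of diameter $s$. A linearization of $f$, lowered by $Cs^2$, is a convex minorant of $f$ on $R$ with error $O(s^2)$. Thus

$$E(R)\ge\min_{R\cap F}f-Cs^2\ge p-Cs^2.\tag{9}$$

Fix a cube containing $X$ and a small $\delta>0$. Recursively divide a cube into $2^n$ equal cubes whenever its diameter exceeds $\delta$ and its cell $R$ has $E(R)<p$. By (1), such a cell meets $F$ without being contained in $F$, so it meets the boundary of $F$. Since $F$ is a convex body, only $O(s^{1-n})$ cubes of a grid of diameter $s$ meet this boundary. Summing over the levels and using $n\ge2$, we obtain a partition into $O(\delta^{1-n})$ cells. Each has $E(R)\ge p$ or diameter at most $\delta$.

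Taking $\delta=c\,\varepsilon^{1/2}$ and using (9) proves the first estimate. Taking $\delta=c\,\varepsilon^{1/3}$ and applying Lemma 5(a) to the critical cells proves the second.

For the third estimate, use a uniform grid of cubes of diameter $\delta=c\,\varepsilon^{1/4}$. It has $O(\delta^{-n})$ cells, and we cut the critical ones by Lemma 5(b). To count the pieces, fix a chart $U$ and an index set $J$. By (3), all critical cells $R\subset U$ with $J(R)=J$ lie in

$$\{x\in U:|h_i(x)|\le C\delta\ \text{ for }i\in J\}.$$

This set is the image under the Lipschitz map $\Phi^{-1}$ of a bounded box with $|J|$ sides of length $O(\delta)$. It can be covered by $O(\delta^{|J|-n})$ sets of diameter at most $\delta$, so it meets $O(\delta^{|J|-n})$ cubes of the grid. Each of these cells yields $O(\delta^{-|J|})$ pieces.

There are finitely many pairs $(U,J)$. Hence the total number of pieces is $O(\delta^{-n})$, and all have dual bound at least $p-C\delta^4$. □

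The exponent $(n-1)/3$ is achieved without any knowledge of the minimizers. Let $X$ be a box. Bound each box $Q$ by $D(Q')$ as in (5), and always divide a box with the lowest bound into $2^n$ equal boxes. As long as the lowest bound is below $p-\varepsilon$, the selected box meets the boundary of $F$ and has diameter at least $c\,\varepsilon^{1/3}$. By the count above, this happens $O(\varepsilon^{-(n-1)/3})$ times. The estimate with exponent $n/4$, which is better exactly when $n\ge5$, is proved here only as an existence statement.

We now show that these estimates are sharp. We write $a\asymp b$ if $cb\le a\le Cb$ for all sufficiently small $\varepsilon$.

THEOREM 8. *For the problem of Example 2, the following hold.*

*(a) $N_E(\varepsilon)\asymp\varepsilon^{-d/2}$.*

*(b) $N_D(\varepsilon)\asymp\varepsilon^{-\min\{d/3,\,(d+1)/4\}}$.*

*(c) For small $\varepsilon$, every covering of $X$ by axis-parallel boxes $Q\subset X$ with $D(Q)\ge-\varepsilon$ has at least $c\,\varepsilon^{-d/2}$ members.*

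*Proof.* (a) Run the subdivision from the proof of Theorem 7. By (9), a divided cube of diameter $s$ contains a feasible point with $f<Cs^2$. By (2), this point is within $Cs$ of $\Sigma$. So $O(s^{-d})$ cubes of diameter $s$ are divided, and $N_E(\varepsilon)\le C\varepsilon^{-d/2}$.

Conversely, let $E(S)\ge-\varepsilon$ for a simplex $S$. By (8), every point of $S\cap\Sigma$ lies within $C\sqrt\varepsilon$ of a vertex of $S$. Thus $\Sigma$ is covered by $(n+1)N_E(\varepsilon)$ balls of radius $C\sqrt\varepsilon$, which gives the lower estimate.

(b) Inserting (a) into (6) gives $N_D(\varepsilon)\le C\varepsilon^{-d/3}$. Inserting it into (7), with $k=1$, gives $N_D(\varepsilon)\le C\varepsilon^{-(d+1)/4}$.

For the lower estimate, let $S\subset X$ be a polytope with $D(S)\ge-\varepsilon$. Then $L(\cdot,\lambda)\ge-2\varepsilon$ on $S$ for some $\lambda$. Put $T:=S\cap\{x''=0\}$, regarded as a subset of $\mathbb R^{d+1}$, and $\tau:=\lambda-3$. The inequality for $L$ becomes

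$$h(x)\big(h(x)+x_1-\tau\big)\le2\varepsilon\qquad(x\in T).\tag{10}$$

If $S$ is a simplex, then $T$ has at most $2^{n+1}$ faces. By Theorem 9 in the appendix, $T$ covers a part of measure at most $C\varepsilon^{\min\{d/3,(d+1)/4\}}$ of the zone $\{x\in\Sigma:|x_1|\le\frac12\}$. The sets $T$ must cover the whole zone, and the claim follows.

(c) Let $\kappa:=1/(2\sqrt{d+1})$. Let $W$ be a small nonempty relatively open subset of $\Sigma$ on which $x_1,\dots,x_{d+1}\ge\kappa$. For a box of the covering, $T$ is again a box and satisfies (10).

Take distinct $x,y\in T\cap W$ with midpoint $u$. Let $\Delta:=\max_{l\ge2}|x_l-y_l|$ be attained at $l=j$. From $\langle u,x-y\rangle=0$ we get $\kappa|x_1-y_1|\le d\Delta$. Hence $\|x-y\|\le C_1\Delta$, with $C_1$ depending only on $d$. We choose $W$ with diameter at most $\kappa/C_1$, so that $\|x-y\|^2\le\kappa\Delta$.

The points $u^\pm$ obtained by adding $\pm\Delta/2$ to the $j$-th coordinate of $u$ belong to $T$, and

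$$h(u^\pm)=\pm\Delta u_j+\tfrac14\big(\Delta^2-\|x-y\|^2\big).$$

Therefore $h(u^+)\ge\frac34\kappa\Delta$ and $h(u^-)\le-\kappa\Delta$. Both points have first coordinate $u_1$, so $h\cdot(u_1-\tau)\ge0$ at one of them. There (10) gives $h^2\le2\varepsilon$, whence $\Delta\le C\sqrt\varepsilon$. Thus $T\cap W$ has diameter at most $C\sqrt\varepsilon$, and at least $c\,\varepsilon^{-d/2}$ boxes are needed to cover $W$. □

With $d=n-1$, Theorem 8 shows that the worst case exponents for $C^3$ problems satisfying (A) are exactly $(n-1)/2$ and $\min\{(n-1)/3,n/4\}$. With $d=1$, it shows that the exponent $3/2$ in (6) cannot be increased in any dimension $n\ge2$. The lower estimates in (a) and (b) hold equally for coverings by polytopes with a bounded number of facets, since these can be triangulated. Part (c) shows that with rectangular sets alone, whatever their side lengths, the dual bound does not improve the worst case exponent.

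Some smoothness of the objective is necessary, although Dür's strict inequality requires none. Keep $X$ and $h$ from Example 2 and take the strongly concave function $f=-h-\max\{h,0\}$, for which $p=0$. Suppose that $L(\cdot,\lambda)\ge-2\varepsilon$ on a simplex $S$.

- If $\lambda\ge3/2$, then $h\ge-4\varepsilon$ on $S$. Considering midpoints, we see that $S$ meets the unit sphere in a set of diameter at most $4\sqrt\varepsilon$.
- If $\lambda<3/2$, then $h\le4\varepsilon$ on $S$. For each unit vector $x\in S$, some vertex $w$ has $\langle w,x\rangle\ge1$, and then $\|w-x\|^2\le h(w)\le4\varepsilon$.

In both cases $n+1$ balls of radius $4\sqrt\varepsilon$ cover the intersection of $S$ with the sphere. So $N_D(\varepsilon)\ge c\,\varepsilon^{-(n-1)/2}$ for this problem.

All our estimates count partition sets for a fixed problem. They do not account for the cost of evaluating $D(S)$, which involves a nonconvex minimization, and we have not tracked how the constants grow with $n$. Condition (A) is stronger than Slater's condition, and we do not know whether the dual estimates of Theorem 7 remain true for $C^\infty$ data under Slater's condition alone.

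## Appendix

Here we prove the area estimate needed for Theorem 8(b). Let $h(x)=\|x\|^2-1$ on $\mathbb R^{d+1}$, $d\ge1$. Let $Z:=\{x:\|x\|=1,\ |x_1|\le\frac12\}$, and let $\mu$ be surface measure on $Z$.

THEOREM 9. *Let $T\subset\mathbb R^{d+1}$ be a polytope, of any dimension, with at most $q$ edges. Let $\tau\in\mathbb R$ and $\varepsilon>0$, put $s(x):=x_1-\tau$, and assume that*

$$h\,(h+s)\le\varepsilon\quad\text{on }T.\tag{11}$$

*Then*

$$\mu(T\cap Z)\le C_d\,(2q+1)\,\varepsilon^{\min\{d/3,\,(d+1)/4\}},$$

*where $C_d$ depends only on $d$.*

*Proof.* We may assume that $T$ has more than one point. Call a subset of $Z$ *thin* if it lies in a ball of radius $3r$ and its first coordinates lie in an interval of length $l$, where

$$l\le2r,\qquad r^4\le16\varepsilon,\qquad lr^2\le10\varepsilon.\tag{12}$$

The sections of $Z$ by the hyperplanes $x_1=\text{const}$ are $(d-1)$-spheres with radii in $[\sqrt3/2,1]$. Integrating over $x_1$ shows that a thin set has measure at most $C_d\,lr^{d-1}$. By (12),

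$$lr^{d-1}\le2\,(lr^2)^{d/3}\le C_d\,\varepsilon^{d/3}\quad(d\le3),$$

$$lr^{d-1}=(lr^2)\,r^{d-3}\le C_d\,\varepsilon^{(d+1)/4}\quad(d\ge3).$$

It therefore suffices to cover $T\cap Z$ by $2q+1$ thin sets.

First consider $A:=T\cap Z\cap\{s\le0\}$, and suppose that it is nonempty. Let $x$ minimize $s$ on $A$, and put $\beta:=-s(x)\ge0$. Let $y\in A$ be farthest from $x$, and put $r:=\|x-y\|$. The midpoint of $x$ and $y$ lies in $T$ and has $h=-r^2/4$ and $s\le-\beta/2$. So (11) gives

$$\frac{r^2}4\Big(\frac{r^2}4+\frac\beta2\Big)\le\varepsilon .$$

The first coordinates of the points of $A$ lie in an interval of length $l:=\min\{\beta,r\}$. Hence (12) holds and $A$ is thin.

Now let $x\in T\cap Z$ with $s(x)\ge0$. The polytope $\{y\in T:y_1=x_1\}$ contains $x$, so it has a vertex $w$ with $\langle w,x\rangle\ge1$. This point lies on an edge of $T$ and satisfies

$$w_1=x_1,\qquad\|w-x\|^2\le h(w).\tag{13}$$

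In particular, $h(w)\ge0$ and $s(w)\ge0$. On each edge, these two inequalities define at most two closed segments, possibly single points. We assign $x$ to one of these at most $2q$ segments which contains $w$. It remains to show that the points assigned to a given segment $[a,b]$ form a thin set.

Assume $a_1\le b_1$, and put

$$l:=b_1-a_1,\qquad g(\theta):=h(a+\theta(b-a)),\qquad r^2:=\max_{[0,1]}g=\max\{g(0),g(1)\}.$$

Since $h\ge0$ and $s\ge0$ on the segment, (11) gives $r^4\le\varepsilon$ and

$$\theta\,l\,g(\theta)\le\varepsilon\qquad(0\le\theta\le1).\tag{14}$$

From $0\le g(\frac12)\le r^2-\|a-b\|^2/4$ we obtain $l\le\|a-b\|\le2r$.

By (14), $l\,g(1)\le\varepsilon$. As $g$ is a polynomial of degree at most two which is nonnegative on $[0,1]$,

$$l\,g(0)=l\,\big(3g(\tfrac13)-3g(\tfrac23)+g(1)\big)\le9\varepsilon+\varepsilon .$$

Hence $lr^2\le10\varepsilon$, and (12) holds. Finally, by (13), every point assigned to $[a,b]$ has its first coordinate in $[a_1,b_1]$ and lies within $r+2r$ of $a$. These points form a thin set. □
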